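# Geometry and Non-stationarity: Mirror Descent Is Not Universal for Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Online mirror descent is universal for static regret: in every geometry, some regularizer makes it essentially minimax optimal. We prove that this fails for *dynamic regret*. Let $T$ be the horizon and $P_T$ the path length of the comparators. We construct a convex body in $\mathbb R^d$ and a norm for which $O(\sqrt{T(1+P_T)})$ dynamic regret is attainable with an absolute constant. On this body, optimistic mirror descent loses a factor $d^{\Omega(1)}$ for every regularizer and every fixed step size. The usual two-layer ensemble does not repair the loss. For any regularizer in a class containing powers of norms and all Legendre functions, and any $N\le T^{1/20}$ step sizes, one loss sequence with $P_T\le1$ forces regret $\Omega(T^{21/40}/\sqrt N)$ on all base-learners at once, in dimension at most $T^4$. We also show that the problem-dependent guarantees known in Euclidean space do hold on this body, through a different algorithm. In any geometry, a worst-case bound of order $\sqrt{T(1+P_T)}$ implies gradient-variation and small-loss bounds with the same geometric constant and one gradient per round.

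## 1. Introduction

In online convex optimization, a player repeatedly picks $x_t$ in a convex set $\mathcal X$ and then pays $f_t(x_t)$ for a convex loss $f_t$. When the environment drifts, the natural benchmark is a sequence $u_1,\dots,u_T\in\mathcal X$. Following Zinkevich (2003), define
$$
\text{D-Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$
For the Euclidean norm the minimax rate is $\sqrt{T(1+P_T)}$, attained by Ader (Zhang et al., 2018). For smooth losses, Sword and Sword++ (Zhao et al., 2024) replace $T$ by $1+P_T+\min\{V_T,F_T\}$, where
$$
V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*^2,\qquad F_T=\sum_{t=1}^Tf_t(u_t).
$$

These methods run online mirror descent (OMD) with several step sizes and combine the copies by exponential weights. Zhao et al. propose optimistic OMD as the general building block for dynamic regret, and remark that their results carry over to other primal-dual norms. This is true given a strongly convex regularizer with bounded gradients, but the gradient bound then enters the regret. For static regret, a good regularizer always exists (Srebro et al., 2011). We ask *whether mirror descent, alone or in an ensemble over step sizes, can also attain the optimal dynamic regret in every geometry.*

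**Our results.** The answer is no. For each large even integer $q$ we construct a convex body of dimension $d\le q^{156}$. Path length is measured in a norm and gradients in its dual.

- A one-gradient algorithm attains the gradient-variation and small-loss bounds of Sword++ on this body, with constants independent of $q$ (Theorem 1).
- For every regularizer and all large $T/P$, OMD with any fixed step size has regret $\Omega(q\sqrt{TP})$ against comparators of path length $P$ (Theorem 2).
- At $T=q^{40}$, for a broad class of regularizers, even the best of $N$ step sizes in hindsight has regret $\Omega(T^{21/40}/\sqrt N)$ with $P_T\le1$ (Theorem 3). The minimax regret there is $O(\sqrt T)$.
- Enlarging the body to any centrally symmetric convex set makes the problem polynomially harder for every algorithm (Theorem 5).

Theorem 1 follows from a general conversion of worst-case bounds into problem-dependent ones (Theorem 4).

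**Technical contributions.** There are two main ingredients.

- We show that OMD responds to any random path with small *drift*, even when the path has large *length*. Negatively autocorrelated losses turn this excess response into regret. A regularizer steep enough to prevent it can instead be led around closed loops, on which it earns nothing while a short comparator path earns a great deal.
- We build a body on which small drift and small length are very different constraints. The main difficulty is to control every convex combination of its vertices.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the construction and the separation. Section 5 presents the general upper bound, and Section 6 discusses implications. Proofs are in Section 7, and Section 8 concludes.

## 2. Related Work

### 2.1 Static Regret

Srebro et al. (2011) show that mirror descent with a suitable regularizer is optimal up to logarithmic factors for symmetric decision and gradient sets. Gatmiry et al. (2024) obtain a universal constant. Symmetry of the domain is immaterial there, because $\mathcal X-\mathcal X$ has at most twice the minimax static regret of $\mathcal X$. Small-loss and gradient-variation bounds for smooth losses are due to Srebro et al. (2010) and Chiang et al. (2012).

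### 2.2 Dynamic Regret

Non-Euclidean analyses of OMD assume a Lipschitz regularizer or Bregman divergence (Hall and Willett, 2013; Jadbabaie et al., 2015). The gradient-variation bound of Zhao et al. (2024) has since been simplified (Yu and Zhao, 2026) and extended to intervals (Xie et al., 2026) and unbounded domains (Y. Zhao et al., 2026). Jacobsen and Orabona (2024) recast dynamic regret as static regret in the space of comparator sequences.

Two negative results are closest to ours. Jacobsen and Cutkosky (2022) show that algorithms of the follow-the-regularized-leader type can fail to track. Wang et al. (2026) show that optimal interval regret does not imply optimal dynamic regret. In the Euclidean convex settings of those results, mirror descent tracks successfully. We know of no earlier separation between mirror descent and the minimax dynamic regret.

### 2.3 More Discussions

Several of our tools are borrowed.

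- The construction of a regularizer from a martingale inequality follows Pisier (1975) and Foster et al. (2018).
- Work functions come from metrical task systems (Borodin et al., 1992). Abernethy et al. (2010) combine them with regularization, and the pruning of Mhaisen and Iosifidis (2025) is related.
- Our meta-algorithm is the collaborative ensemble of Zhao et al. (2024).
- The closed-loop argument resembles that of Gofer and Mansour (2016).
- The distinction between new and previously seen directions recalls Bousquet and Warmuth (2002).

## 3. Problem Setup and Algorithmic Framework

### 3.1 Problem Setup

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter $D$ in a norm $\|\cdot\|$. The player observes only $g_t=\nabla f_t(x_t)$. A loss is $L$-smooth if $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. All lower bounds use *unit losses*, meaning $f_t(x)=\langle g_t,x\rangle$ with $\|g_t\|_*\le1$. We write $P(u)$ for the length of a path $u$. In bounds, $c$ and $C$ denote positive absolute constants.

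### 3.2 Optimistic Online Mirror Descent

With regularizer $\psi$, Bregman divergence $\mathcal D_\psi$ and step size $\eta$, optimistic OMD (Rakhlin and Sridharan, 2013) starts at $\hat x_1\in\operatorname{int}\mathcal X$ and sets
$$
x_t=\arg\min_{x\in\mathcal X}\ \eta\langle M_t,x\rangle+\mathcal D_\psi(x,\hat x_t),\qquad
\hat x_{t+1}=\arg\min_{x\in\mathcal X}\ \eta\langle g_t,x\rangle+\mathcal D_\psi(x,\hat x_t).
$$
We allow $M_t=0$ or $M_t=g_{t-1}$, with $g_0=0$.

Our adversaries insert a zero loss after every round. The optimism then vanishes whenever the loss is nonzero. It therefore suffices to attack plain OMD, where $x_t=\hat x_t$, for at most $T/2$ rounds. Plain OMD satisfies the standard inequalities
$$
\eta\langle g_t,x_{t+1}-u\rangle\le\mathcal D_\psi(u,x_t)-\mathcal D_\psi(u,x_{t+1}),\qquad \langle g_t,x_{t+1}\rangle\le\langle g_t,x_t\rangle. \tag{1}
$$

### 3.3 Assumptions

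**Assumption 1.** The regularizer is strictly convex. It is either continuously differentiable on $\mathcal X$, or of Legendre type on $\operatorname{int}\mathcal X$.

This is the usual condition that makes OMD well defined. Subtracting a linear function from $\psi$ does not change the algorithm, so we normalize $\nabla\psi(\hat x_1)=0$. Let $\Theta$ be the set of all gradients of $\psi$ on $\mathcal X$. In the Legendre case $\Theta=\mathbb R^d$.

**Assumption 2.** If $\theta\in\Theta$ and $s\in[0,1]$, then $s\theta\in\Theta$.

Only Theorem 3 uses Assumption 2. It holds for all quadratics and all Legendre functions. By homogeneity, it also holds for any power $p>1$ of any norm of $x-\hat x_1$.

## 4. Separating Mirror Descent from the Minimax Rate

### 4.1 A Gentle Start

When (1) is summed, the motion of the comparator enters through
$$
\sum_t\langle\nabla\psi(x_t),u_{t-1}-u_t\rangle .
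$$
The usual analysis bounds this by a multiple of $P_T$. But $\nabla\psi(x_t)$ is known before round $t$. If $u_t$ is an adapted random path, its martingale increments contribute nothing in expectation, and only its drift is charged. So OMD is made to follow many more paths than the problem requires.

We exploit this with a body whose points consist of an *address* in a tree and a small *payload*. The payload records the latest branches of the address. It can be switched off cheaply, but can be switched on only where the address ends. A short path therefore has access to few payloads. A random descent through the tree visits many payloads, and its only drift comes from switching them off.

### 4.2 The Domain

Let $q$ be a sufficiently large even integer, and put
$$
W=q^4,\quad m=q^{14},\quad H=Wm=q^{18},\quad \delta=q^{-8},\quad J=q^{15},\quad \zeta=q^{-61}.
$$
Let $\mathcal T$ be the complete tree of depth $H$ in which each internal node has $2/\zeta$ children. Then $\ln|\mathcal T|=O(q^{18}\ln q)$. Divide the depths $1,\dots,H$ into $W$ consecutive *windows* of length $m$. Write $a\preceq b$ if $a$ is a non-root ancestor of $b$, possibly $b$ itself.

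Give each non-root node $a$ a vector $e_a\in\mathbb R^{q^{141}}$, such that the vectors of each set of siblings sum to zero and
$$
|\langle e_a,e_b\rangle-\mathbf 1\{a=b\}|\le\zeta. \tag{2}
$$
Such vectors exist. By Hoeffding's inequality, random normalized sign vectors have all pairwise inner products at most $\zeta/8$ in absolute value, with positive probability. Now subtract from each vector the mean of its sibling group. This moves each entry of the identity part of the Gram matrix by at most $\zeta/2$, and multiplies the error bound by at most $4$.

Our space consists of matrices with rows $0,1,\dots,m$ in $\mathbb R^{q^{141}}$, so $d\le q^{156}$. The norm $\|\cdot\|$ is the largest Euclidean norm of a row. Its dual is the sum of the row norms.

Let $Z_a$ have $e_a$ in row $0$ and zeros elsewhere. Let $E_a$ have $e_a$ in row $i$ and zeros elsewhere, where $i\in\{1,\dots,m\}$ is the position of the depth of $a$ within its window. The address and payload of a node $b$ are
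$$
z_b=H^{-1/2}\sum_{a\preceq b}Z_a,\qquad y_b=\delta\sum_{a\preceq b,\ a\text{ in the window of }b}E_a .
$$
Both vanish at the root. The domain is
$$
\mathcal X_q=\operatorname{conv}\{z_b,\ z_b+y_b:\ b\in\mathcal T\}+\{r:\|r\|\le1/J\}.
$$
By (2), every point of $\mathcal X_q$ has norm at most $3/2$, and its rows $1,\dots,m$ have norm at most $2\delta$. Also $\|y_b\|\le2\delta$, and $\|z_b\|\ge1/2$ for a leaf $b$.

### 4.3 The Domain Is Easy to Track

Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. Say that a domain has *tracking constant $K$* if the following holds for infinitely many $T$. For all vectors $v_t$ determined by $\sigma_1,\dots,\sigma_{t-1}$ with $\|v_t\|_*\le1$, and every random path $u$ in the domain,
$$
\mathbb E\sum_{t=1}^T\sigma_t\langle v_t,u_t\rangle\le K\sqrt T\,\big(1+\mathbb EP(u)\big). \tag{3}
$$
The path may depend on all the signs.

**Lemma 1.** *The domain $\mathcal X_q$ has tracking constant at most $C$, independently of $q$.*

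Lemma 1 and Theorem 4 of Section 5 give the upper bound.

**Theorem 1.** *For every $T$ and $L>0$, there is a one-gradient algorithm on $\mathcal X_q$ such that, for all convex $L$-smooth losses and all comparators,*
$$
\text{D-Regret}_T\le C\sqrt{(1+P_T)(\|g_1\|_*^2+V_T)}+CL(1+P_T).
$$
*If the losses are non-negative and $L$-smooth on $\mathbb R^d$, the bound also holds with $LF_T$ in place of $\|g_1\|_*^2+V_T$.*

For unit losses, take $L=1$. Since $V_T\le4T$ and $P_T\le3T$, the regret is at most $C\sqrt{T(1+P_T)}$.

### 4.4 One Layer: Every Regularizer Fails

**Theorem 2.** *Let $\psi$ satisfy Assumption 1 on $\mathcal X_q$, and fix the starting point. There is $n_0$ such that, for all $P\ge1$, $T\ge n_0P$ and $\eta>0$, optimistic OMD has*
$$
\text{D-Regret}_T\ge c\,q\sqrt{TP}\ge c\,d^{1/156}\sqrt{TP}
$$
*on some sequence of unit losses and some comparators with $P_T\le P$.*

The proof measures the steepness of $\psi$ by one number. Put $\operatorname{osc}(\theta)=\max_{u,u'\in\mathcal X_q}\langle\theta,u-u'\rangle$ and
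$$
\Lambda_1=\sup_{\theta\in\Theta}\operatorname{osc}(\theta),\qquad \Lambda_2=\sup_{\theta\in\Theta}\max_b|\langle\theta,y_b\rangle|,\qquad \Lambda=3\Lambda_1+W\Lambda_2 .
$$
The first of the next two lemmas handles small $\Lambda/\eta$, and the second handles large $\Lambda/\eta$.

**Lemma 2 (overreaction).** *For every $s\ge H$ there is a random sequence of $s$ unit losses, independent of the learner, with the following properties. From any current iterate, plain OMD satisfies*
$$
\mathbb E\sum_{t=1}^s\langle g_t,x_t\rangle\ge\frac{q\sqrt s}{70}-\frac{\Lambda}{2\eta}.
$$
*Moreover, $\sum_t\langle g_t,x_t\rangle+\delta$ is at least a sum of $s$ martingale differences, each bounded by $\delta$.*

**Lemma 3 (closed loops).** *Let $\theta_1,\dots,\theta_{n+1}\in\Theta$, where $\theta_1=\theta_{n+1}$ is the gradient of $\psi$ at the current iterate. On the losses $g_t=(\theta_t-\theta_{t+1})/\eta$, plain OMD returns to that iterate, and $\sum_t\langle g_t,x_t\rangle\ge0$.*

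### 4.5 Two Layers: Ensembles over Step Sizes Fail

Theorem 2 leaves open that different step sizes succeed on different sequences, in which case a meta-algorithm could still do well. The next theorem excludes this under Assumption 2. It also allows the regularizer to depend on the horizon.

**Theorem 3.** *Let $T=q^{40}$, so that $d\le T^4$. Let $\psi$ satisfy Assumptions 1 and 2 on $\mathcal X_q$. Run $N\le q^2$ copies of optimistic OMD from the same point, with arbitrary step sizes. There is one sequence of unit losses, and one comparator sequence with $P_T\le1$, on which every copy has*
$$
\text{D-Regret}_T\ge c\,T^{21/40}/\sqrt N .
$$
*The same bound holds for their combination by Hedge, or by Hedge with last-gradient optimism, with any prior and any fixed learning rate.*

**Remark 1.** This covers Ader, Sword and Sword++ with their Euclidean regularizer replaced by $\psi$. For Sword++, the prescribed correction coefficient $2L$ is zero on linear losses. With the customary $N=O(\log T)$, the regret exceeds the minimax value by a factor $T^{1/40-o(1)}$.

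## 5. A General Framework: Ensembles over the Domain

The algorithm behind Theorem 1 keeps a distribution over $\mathcal X$ in place of a single point. It needs nothing about the geometry beyond (3).

### 5.1 Algorithmic Template

For a probability measure $\mu$ on $\mathcal X$, let $\bar\mu$ be its mean and let $\mu(w)=\int w\,d\mu$. Let $\mathcal W_1$ be the Wasserstein distance induced by the norm.

**Lemma 4.** *Suppose $\mathcal X$ has tracking constant $K$, and put $B=8K^2$. There is a function $\Psi$ on probability measures, with values in $[0,B]$, that is $B$-Lipschitz in $\mathcal W_1$ and satisfies*
$$
\Psi(s\mu+(1-s)\nu)\le s\Psi(\mu)+(1-s)\Psi(\nu)-s(1-s)\|\bar\mu-\bar\nu\|^2\qquad(0\le s\le1).
$$
*In particular $D^2\le4B$.*

**Base-algorithm.** Given non-increasing step sizes $\eta_t$, start from $w_1=0$. Output $x_t=\bar\mu_t$, where
$$
\mu_t\in\arg\min_\mu\ \mu(w_t)+\langle g_{t-1},\bar\mu\rangle+\frac{\Psi(\mu)}{\eta_t},\qquad
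w_{t+1}(u)=\min_{v\in\mathcal X}\ w_t(v)+\langle g_t,v\rangle+\frac B{\eta_t}\|u-v\| .
$$
Put $a_t=\|g_t-g_{t-1}\|_*$ and $A_t=\sum_{s\le t}a_s^2$.

**Lemma 5.** *For every comparator sequence, the base-algorithm satisfies*
$$
\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le\frac{B(1+P_T)}{\eta_T}+\sum_{t=1}^T\min\{\eta_ta_t^2,Da_t\}-\frac1{4\eta_1}\sum_{t=2}^T\|x_t-x_{t-1}\|^2 .
$$

**Meta-algorithm.** For $1\le k\le1+\log_2(1+DT)$, run a base-learner with outputs $x_{t,k}$ and step sizes
$$
\eta_{t,k}=\min\Big\{\frac1{4L},\sqrt{\frac{2^kB}{A_{t-1}}}\Big\}.
$$
Play $x_t=\sum_kp_{t,k}x_{t,k}$ and send $g_t=\nabla f_t(x_t)$ to all base-learners. With $x_{0,k}=x_{1,k}$, use the corrected loss and optimism of Zhao et al. (2024):
$$
\ell_{t,k}=\langle g_t,x_{t,k}\rangle+L\|x_{t,k}-x_{t-1,k}\|^2,\qquad m_{t,k}=\langle g_{t-1},x_{t,k}\rangle+L\|x_{t,k}-x_{t-1,k}\|^2 .
$$
The weights $p_t$ minimize $\langle p,\sum_{s<t}\ell_s+m_t\rangle+2\,\mathrm{KL}(p\|\pi)/\varepsilon_t$ over the simplex. Here $\pi_k\propto2^{-k}$ and $\varepsilon_t=\min\{1/(4LD^2),\,1/(D\sqrt{A_{t-1}})\}$.

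### 5.2 Theoretical Guarantee

**Theorem 4.** *Suppose $\mathcal X$ has tracking constant $K$. For convex $L$-smooth losses and all comparators, the algorithm above satisfies*
$$
\text{D-Regret}_T\le CK\sqrt{(1+P_T)(\|g_1\|_*^2+V_T)}+CLK^2(1+P_T).
$$
*If the losses are non-negative and $L$-smooth on $\mathbb R^d$, the bound also holds with $LF_T$ in place of $\|g_1\|_*^2+V_T$.*

**Remark 2.** Suppose that for every $T$ some algorithm has regret at most $K\sqrt{T(1+P_T)}$ on unit losses. Its expected loss on $g_t=-\sigma_tv_t$ is zero, so (3) holds. Thus, in every geometry, a worst-case bound of this form implies both problem-dependent bounds.

## 6. Implication and Scope

A common way to handle a difficult domain is to compete on an enclosing norm ball (e.g., Wang et al., 2026). For static regret, passing to $\mathcal X-\mathcal X$ costs a factor of at most two. For dynamic regret, every symmetric enlargement can be expensive.

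**Theorem 5.** *Let $\mathcal X'\supseteq\mathcal X_q$ be convex and centrally symmetric, and let $T\ge q^{22}$. Every algorithm, even a randomized or improper one, has expected regret at least $cq^3\sqrt T$ on some sequence of unit losses, against comparators in $\mathcal X'$ with $P_T\le1$.*

Our hard losses are linear, hence smooth, and have $V_T\le4T$. The lower bounds therefore apply to gradient-variation guarantees as well.

The results have three limitations. Theorems 2 and 3 concern fixed step sizes, as used by the base-learners of Ader and Sword++. Theorem 3 requires one common regularizer satisfying Assumption 2. Finally, the algorithm of Section 5 is not claimed to be computationally efficient.

## 7. Proofs

Facts (F1)–(F4) are stated in the appendix.

### 7.1 Proof of Lemma 1

Let $T$ be a multiple of $J$. Replacing $u$ by its conditional expectation given the signs preserves the left side of (3) and does not increase $\mathbb EP(u)$. So assume that $u$ is a function of the signs.

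Write $P=P(u)$ and $\xi_t=\sigma_tv_t$. In the Frobenius norm, $\|v_t\|_F\le1$ and $\|x\|_F\le\sqrt{m+1}\,\|x\|$. Split time into $J$ equal blocks. Let $S_j$ be the sum of $\xi_t$ over block $j$, and let $\bar u_j$ be the last comparator of that block.

**Freezing the comparator.** Put $\lambda=\sqrt{T/m}\ge1$. Cut each block into pieces, ending a piece as soon as the sum of $\xi_t$ over it exceeds $\lambda$ in Frobenius norm.

Consider a piece with last round $t'$. Summation by parts bounds $\sum\langle\xi_t,u_t-u_{t'}\rangle$ by $\lambda\sqrt{m+1}$ times the path length within the piece. Replacing $u_{t'}$ by $\bar u_j$ costs nothing on the last piece of a block, and at most $3(\lambda+1)\sqrt{m+1}$ on any other.

By (F1), given the past, each piece ends in a cut with probability at most $2e^{-\lambda^2J/(2T)}=2e^{-q/2}$. The expected total number of cuts is thus at most $4Je^{-q/2}\le1$. Hence
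$$
\mathbb E\sum_t\langle\xi_t,u_t\rangle\le\mathbb E\sum_j\langle S_j,\bar u_j\rangle+C\sqrt T(1+\mathbb EP).
$$

**Decomposition.** Write $\bar u_j$ as a convex combination of the points $z_b$ and $z_b+y_b$, plus a remainder $r^j$ of norm at most $1/J$. Then $\bar u_j=z^j+y^j+r^j$, where
$$
z^j=H^{-1/2}\sum_a\phi_j(a)Z_a,\qquad y^j=\delta\sum_a\chi_j(a)E_a .
$$
Here $\phi_j(a)$ is the total weight of the points indexed by nodes $b\succeq a$. The coefficient $\chi_j(a)$ is the weight of the points $z_b+y_b$ with $b\succeq a$ in the window of $a$. Consequently
$$
\|\phi_j\|_1\le H,\qquad\|\chi_j\|_1\le m,\qquad\sum_{j\ge2}\|z^j-z^{j-1}\|\le P+2. \tag{4}
$$

The remainders contribute at most $\sqrt{(m+1)T/J}\le\sqrt T$ in expectation.

For the addresses, run projected gradient descent with step $T^{-1/2}$ on the losses $-\xi_t$, over the Frobenius ball of radius $2$. Its expected loss is zero. By (4) and Zinkevich (2003), its regret against the blockwise constant path $z^j$ is at most $C\sqrt T(1+P)$. So $\mathbb E\sum_j\langle S_j,z^j\rangle\le C\sqrt T(1+\mathbb EP)$.

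It remains to bound the payloads.

**A short path uses few payload directions.** We claim that
$$
\sum_a\max_j\chi_j(a)^2\le C\delta^{-2}(1+P). \tag{5}
$$
Let $\Gamma(a)$ be the set of descendants exactly $m$ levels below $a$. Define
$$
Y_j(a)=\phi_j(a)-\max_{b\in\Gamma(a)}\phi_j(b),
$$
where an empty maximum is zero. The weight counted by $\chi_j(a)$ lies fewer than $m$ levels below $a$, so $0\le\chi_j\le Y_j$. The sets $\Gamma(a)$ are disjoint, so
$$
\|Y_j-Y_{j-1}\|_2\le2\|\phi_j-\phi_{j-1}\|_2 .
$$
Since $\sum_{b\in\Gamma(a)}\phi_j(b)\le\phi_j(a)$, we also have
$$
Y_j(a)^2\le\phi_j(a)Y_j(a)\le\phi_j(a)^2-\sum_{b\in\Gamma(a)}\phi_j(b)^2 .
$$
Summing over $a$, everything cancels except the first $m$ levels. Each level has total weight at most one, so $\|Y_j\|_2^2\le m$. By Cauchy–Schwarz,
$$
\sum_a\max_jY_j(a)^2\le\|Y_1\|_2^2+\sum_{j\ge2}\sum_a|Y_j(a)^2-Y_{j-1}(a)^2|\le m+4\sqrt m\sum_{j\ge2}\|\phi_j-\phi_{j-1}\|_2 .
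$$
By (2), every real function $\phi$ on the nodes satisfies $\|\phi\|_2^2\le\|\sum_a\phi(a)e_a\|_2^2+\zeta\|\phi\|_1^2$. With (4), this gives
$$
\sum_{j\ge2}\|\phi_j-\phi_{j-1}\|_2\le\sqrt H(P+2)+2HJ\sqrt\zeta\le\sqrt H(P+3).
$$
Since $m\le\sqrt{mH}=\delta^{-2}$, claim (5) follows.

**Bounding the payloads.** By (2), the Gram matrix of $(E_a)_{a\in A}$ has operator norm at most $2$ whenever $|A|\le1/\zeta$. For such $A$ and every matrix $G$,
$$
\sum_{a\in A}\langle G,E_a\rangle^2\le2\|G\|_F^2. \tag{6}
$$
Call $a$ *seen* by time $t$ if $\sum_{s\le t}\langle v_s,E_a\rangle^2>2\zeta T$. By (6), fewer than $1/\zeta$ nodes are ever seen. Split the sum $\delta\sum_j\sum_a\chi_j(a)\langle S_j,E_a\rangle$ into three parts.

*(i) Nodes seen before block $j$.* This set is known when the block starts. Restrict the sum defining $y_b$ to this set. The result is zero, or is determined by its deepest node. So the restriction of $y^j$ lies in the convex hull of at most $1/\zeta$ known vectors, each of norm at most $2\delta$. By (F2), the expected total is at most
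$$
J\cdot2\delta\sqrt{2(T/J)\ln(1/\zeta)}\le C\sqrt T,
$$
because $\delta^2J=1/q$.

*(ii) Nodes first seen during block $j$.* These sets are disjoint for different $j$. By Cauchy–Schwarz, (5) and (6), the expected total is at most
$$
\delta\Big(\mathbb E\sum_a\max_j\chi_j(a)^2\Big)^{1/2}\Big(2\,\mathbb E\sum_j\|S_j\|_F^2\Big)^{1/2}\le C\sqrt{T(1+\mathbb EP)} .
$$

*(iii) Nodes still unseen after block $j$.* For every node $a$, sum $\sigma_t\langle v_t,E_a\rangle\mathbf 1\{a\text{ is unseen at time }t\}$ over block $j$. The coefficients are predictable, and their squares sum to at most $2\zeta T$. For the nodes in question, this sum equals $\langle S_j,E_a\rangle$. By (F2) and $\|\chi_j\|_1\le m$, the expected total is at most
$$
\delta Jm\sqrt{4\zeta T\ln(2|\mathcal T|)}\le C\sqrt T,
$$
because $\delta Jm=q^{21}$ and $\zeta\ln(2|\mathcal T|)\le q^{-42}$.

Adding all contributions proves (3). ∎

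### 7.2 Proof of Lemma 2

Let $n$ be the largest odd integer with $Hn\le s$, and put $s'=Hn\ge s/3$. The losses after round $s'$ are zero.

**The losses.** Pair up the children of every node, and descend from the root $b_0$ in $H$ levels. At level $h$, choose a pair $(a^+,a^-)$ of children of $b_{h-1}$ uniformly. For the next $n$ rounds, set
$$
\xi_t=\sigma_t(E_{a^+}-E_{a^-})/4 .
$$
Let $b_h=a^-$ if these $n$ signs have positive sum, and $b_h=a^+$ otherwise. Thus $b_h$ is a uniform child of $b_{h-1}$. The losses are
$$
g_t=\xi_t-g_{t-1}/2,\qquad g_0=0 .
$$
Since $\|\xi_t\|_*\le1/2$, these are unit losses. They vanish in row $0$, so $|\langle g_t,x\rangle|\le2\delta$ and $|\langle\xi_t,x\rangle|\le\delta$ on $\mathcal X_q$.

**A path with small drift.** Let $\mathcal F_t$ contain the pairs and signs used up to round $t$. Put $u_0=0$, and $u_t=\mathbb E[z_{b_h}+y_{b_h}\mid\mathcal F_t]$ for $t$ in level $h$. These points lie in the interior of $\mathcal X_q$.

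Sibling vectors sum to zero. Hence $\mathbb E[u_t-u_{t-1}\mid\mathcal F_{t-1}]$ vanishes, except in the first round of a window, where it equals $-y_{b_{h-1}}$. By (F3), each level satisfies
$$
\mathbb E\sum_{t\in\text{level }h}\langle\xi_t,u_t\rangle=\mathbb E\Big\langle\sum_t\xi_t,\ y_{b_h}\Big\rangle=-\frac\delta8\,\mathbb E\Big[\|e_{a^+}-e_{a^-}\|_2^2\Big|\sum_t\sigma_t\Big|\Big]\le-\frac\delta8\sqrt{\frac n2}. \tag{7}
$$
Let $Q=\mathbb E\sum_{t\le s'}\langle g_t,u_t\rangle$. Substituting $\xi_t=g_t+g_{t-1}/2$ shows that $\mathbb E\sum_t\langle\xi_t,u_t\rangle$ differs from $3Q/2$ by at most $\delta+W\delta\le1$. The two error terms come from the last round and from the drifts. Since $H\delta\sqrt n=q\sqrt{s'}$, we obtain
$$
Q\le1-q\sqrt{s'}/17 .
$$

**The response of OMD.** The first claim is trivial if $\Lambda=\infty$, so assume $\Lambda<\infty$. Summing (1) gives
$$
\eta\sum_{t\le s'}\langle g_t,x_{t+1}-u_t\rangle\le\mathcal D_\psi(u_0,x_1)+\psi(u_{s'})-\psi(u_0)-\sum_{t\le s'}\langle\nabla\psi(x_t),u_t-u_{t-1}\rangle .
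$$
By convexity, $\mathcal D_\psi(u_0,x_1)\le2\Lambda_1$ and $\psi(u_{s'})-\psi(u_0)\le\Lambda_1$. The iterate $x_t$ is $\mathcal F_{t-1}$-measurable, so the last term has expectation at most $W\Lambda_2$. Therefore
$$
\mathbb E\sum_{t\le s'}\langle g_t,x_{t+1}\rangle\le Q+\Lambda/\eta .
$$
On the other hand, $\mathbb E\langle g_t,x_t\rangle=-\tfrac12\mathbb E\langle g_{t-1},x_t\rangle$. Hence
$$
\mathbb E\sum_t\langle g_t,x_t\rangle\ge-\frac Q2-\frac\Lambda{2\eta}-\delta\ge\frac{q\sqrt s}{70}-\frac\Lambda{2\eta}.
$$

For the second claim, (1) gives $\langle g_t,x_t\rangle\ge\langle\xi_t,x_t\rangle-\tfrac12\langle g_{t-1},x_{t-1}\rangle$ for $t\le s'$. Summing yields $\sum_t\langle g_t,x_t\rangle\ge\tfrac23\sum_t\langle\xi_t,x_t\rangle-\delta$. ∎

### 7.3 Proof of Lemma 3

Suppose $\nabla\psi(x_t)=\theta_t$. The update minimizes $\psi(x)-\langle\theta_{t+1},x\rangle$ over $\mathcal X$. Since $\theta_{t+1}\in\Theta$, the unique minimizer has gradient $\theta_{t+1}$. By induction, the iterates follow the loop and return to the start.

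Let $\psi^*(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle-\psi(x)$. The point $x_t$ is a subgradient of $\psi^*$ at $\theta_t$, so $\eta\langle g_t,x_t\rangle\ge\psi^*(\theta_t)-\psi^*(\theta_{t+1})$. The right side sums to zero. ∎

### 7.4 Proof of Theorem 2

**A profitable chord.** Suppose $\Lambda<\infty$. Then there are $\kappa\in\{1,W\}$, a vector $\theta^*\in\nabla\psi(\operatorname{int}\mathcal X_q)$ and points $u,u'\in\mathcal X_q$ with
$$
\langle\theta^*,u-u'\rangle\ge\frac\Lambda{12\kappa},\qquad\kappa^2\|u-u'\|\le3,\qquad\operatorname{osc}(\theta^*)\le\frac\Lambda3. \tag{8}
$$
If $3\Lambda_1\ge W\Lambda_2$, take $\kappa=1$, choose $\theta^*$ with $\operatorname{osc}(\theta^*)\ge\Lambda_1/2$, and let $u,u'$ attain this oscillation. Otherwise take $\kappa=W$, choose $\theta^*$ and $b$ with $|\langle\theta^*,y_b\rangle|\ge\Lambda_2/2$, and let $\{u,u'\}=\{z_b,z_b+y_b\}$. In the second case we use $W^2\delta=1$. Continuity of $\nabla\psi$ lets us choose $\theta^*$ at an interior point.

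An *excursion* to $\theta$ is a loop as in Lemma 3 that goes from $0$ to $\theta$ and back, in steps of dual norm at most $\eta$. Its losses are unit losses. The comparator plays $u$ on the way out and $u'$ on the way back. Its loss is $-\langle\theta,u-u'\rangle/\eta$, while the learner's loss is non-negative.

**The attack.** Put $p=\lfloor P\rfloor$, $s=\lfloor T/(2p)\rfloor$ and $R=q\sqrt s/70$. Taking $n_0$ large makes $s$ as large as needed. We use $p$ stretches of $s$ rounds, padded with zero losses.

The set $\nabla\psi(\operatorname{int}\mathcal X_q)$ is connected, and it is open by invariance of domain. So it contains a closed dual ball of some radius $r>0$ about $0$. In the Legendre case take $r=\infty$. In the other case $\Lambda<\infty$ by compactness.

- **Case 1: $\eta\le r/R$.** Let $u=z_b$ for a leaf $b$, and $u'=0$. Choose $v$ with $\|v\|_*=1$ and $\langle v,u\rangle\ge1/2$. One straight excursion to $\eta Rv$ takes $2\lceil R\rceil\le s$ rounds. The comparator's loss is at most $-R/2$.
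- **Case 2: $r/R<\eta<\Lambda/R$.** Fix a polygonal path in $\Theta$ from $0$ to $\theta^*$, with $k$ segments and dual length $\ell$. It does not depend on $T$, $P$ or $\eta$. Make $\kappa$ excursions along it. They take at most $2\kappa(\ell R/r+k)\le s$ rounds, because $R=O(\sqrt s)$. By (8), the comparator's loss is at most $-R/12$.
- **Case 3: $\eta\ge\Lambda/R$.** Use Lemma 2 and the comparator $0$. The expected regret is at least $R/2$, so some outcome attains this value.

In Cases 1 and 2, the comparator has path length at most $9$ per stretch, including a move from $0$ and a move back to $0$. Multiply it by $1/9$. In every case, each stretch then gives regret at least $R/108$ and path length at most $1$. The total regret is at least $pR/108\ge cq\sqrt{TP}$. ∎

### 7.5 Proof of Theorem 3

Put $R=q\sqrt{T/N}/160$, so that $R\ge\sqrt T/160$. First suppose $\Lambda<\infty$. Take $\kappa,\theta^*,u,u'$ from (8) and put $\eta_0=\kappa\Lambda/R$. Call a copy *slow* if its step size is below $\eta_0$, and *fast* otherwise.

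**First stage: the slow copies.** Let $G=\theta^*/\eta_0$ and $n=\lceil\|G\|_*\rceil$. Play $-G/n$ for $n$ rounds and then $G/n$ for $n$ rounds. Repeat this $\kappa^2$ times, with the comparator alternating between $u/9$ and $u'/9$. By (8), the comparator's loss is at most $-R/108$. Its path length, including a final move to $0$, is at most $1$.

A slow copy is led around a loop inside the segment $[0,\theta^*]$, which lies in $\Theta$ by Assumption 2. By Lemma 3, its loss is non-negative. Every copy has loss at least $-\kappa^2\operatorname{osc}(G)\ge-\kappa R/3$.

The domain contains a ball of radius $1/J$, so $\|G\|_*\le J\operatorname{osc}(G)/2$. The stage therefore lasts at most $\kappa JR/3+2\kappa^2\le T/4$ rounds.

**Second stage: the fast copies.** The comparator stays at $0$. We devote one phase to each fast copy. A phase consists of $\kappa^2$ independent runs of Lemma 2 with
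$$
s=\lfloor T/(4N\kappa^2)\rfloor\ge T/(5N\kappa^2)\ge H .
$$
All phases together last at most $T/4$ rounds. We have $q\sqrt s/70\ge R/\kappa$, and $\Lambda/(2\eta)\le R/(2\kappa)$ for a fast copy. So the targeted copy has expected loss at least $\kappa R/2$ in its phase, whatever its state.

By the second claim of Lemma 2 and Azuma's inequality, all $N$ copies have loss at least $-2\delta q\sqrt T$ in the phase, except with probability $Ne^{-q^2/2}$. Phase losses are at most $2T$ in absolute value, so this exceptional event affects expectations by less than $1$. Hence some outcome outside the event gives the targeted copy loss at least $\kappa R/2-1$. Fix such an outcome for each phase in turn.

**Conclusion.** Over all phases aimed at other copies, a copy gains at most $2N\delta q\sqrt T\le320q^{-5}R$. A slow copy thus has regret at least $R/108-320q^{-5}R$. A fast copy has regret at least $\kappa R/6-1-320q^{-5}R$. Both exceed $R/120$ for large $q$.

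If $\Lambda=\infty$, then $\psi$ is of Legendre type and $\Theta=\mathbb R^d$. Run only the first stage, with $\kappa=1$, any $G$ with $\operatorname{osc}(G)=R/3$, and $u,u'$ attaining this oscillation. Lemma 3 applies to every copy and gives regret at least $R/27$.

Finally, let $\ell_{t,i}$ be the loss of copy $i$. For Hedge with prior $\pi$ and rate $\varepsilon$, Jensen's inequality gives
$$
\sum_t\langle p_t,\ell_t\rangle\ge-\frac1\varepsilon\ln\sum_i\pi_i\exp\Big(-\varepsilon\sum_t\ell_{t,i}\Big)\ge\min_i\sum_t\ell_{t,i}.
$$
Because of the inserted zero losses, last-gradient optimism does not change the weights in any round with a nonzero loss. ∎

### 7.6 Proof of Lemma 4

For a random path $u_1,\dots,u_n$, jointly distributed with the signs, define
$$
\Delta_t=\mathbb E[\sigma_tu_t\mid\sigma_1,\dots,\sigma_{t-1}],\qquad\mathcal E(u)=\mathbb E\sum_t\|\Delta_t\|^2 .
$$
We first show that
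$$
\mathcal E(u)\le B\,(1+\mathbb EP(u)). \tag{9}
$$
As in Section 7.1, we may assume that $u$ is a function of the signs. Take a horizon $T$ for which (3) holds, and put $\alpha=T/B$. Choose $v_t$ with $\|v_t\|_*\le1$ and $\langle v_t,\Delta_t\rangle=\|\Delta_t\|$.

Generate $\sigma_t$ as the majority of $n_t$ fresh signs, where $n_t$ is the least odd integer that is at least $\alpha\|\Delta_t\|^2$. Use direction $v_t$ and comparator $u_t$ in all $n_t$ of these rounds. Given the past, the absolute sum of these signs is independent of this and all later majorities. By (F3), the expected sum on the left of (3), taken over all the new rounds, is at least $\sqrt{\alpha/2}\,\mathcal E(u)$.

The number of new rounds is a bounded stopping time with mean at most $\alpha\mathcal E(u)+2n$. Cut the rounds into blocks of length $T$, padding with zero directions and a constant comparator. Apply (3) conditionally to each block that is begun. This gives
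$$
\sqrt{\alpha/2}\;\mathcal E(u)\le K\sqrt T\Big(1+\frac{\alpha\mathcal E(u)+2n}T+\mathbb EP(u)\Big).
$$
Rearranging yields $\mathcal E(u)\le B(1+2n/T+\mathbb EP(u))$. Letting $T\to\infty$ proves (9).

Now define
$$
U(\mu)=\sup\Big\{\mathcal E(u_1,\dots,u_n)-B\,\mathbb EP(u_0,u_1,\dots,u_n)\Big\},
$$
over all $n\ge0$ and all random paths in which $u_0$ has law $\mu$. By (9), $0\le U\le B$. Replacing $u_0$ through an optimal coupling shows that $U$ is $B$-Lipschitz in $\mathcal W_1$.

Take random paths for $\mu$ and $\nu$, extended by constants to equal length. Let a new first sign choose between them, and repeat the initial point of the chosen path once. The new initial law is $(\mu+\nu)/2$, and $\Delta_1=(\bar\mu-\bar\nu)/2$. Thus
$$
U\Big(\frac{\mu+\nu}2\Big)\ge\frac{U(\mu)+U(\nu)}2+\frac{\|\bar\mu-\bar\nu\|^2}4 .
$$
It follows that $s\mapsto U(s\mu+(1-s)\nu)+s^2\|\bar\mu-\bar\nu\|^2$ is midpoint concave. It is continuous, hence concave. So $\Psi=B-U$ has the required properties. The last display, applied to two point masses, gives $D^2\le4B$. ∎

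### 7.7 Proof of Lemma 5

For continuous $w$, the functional $\mu\mapsto\mu(w)+\Psi(\mu)/\eta$ has a minimizer $\mu^*$ by compactness. By Lemma 4, its value at any $\nu$ exceeds the minimum by at least $\|\bar\nu-\bar\mu^*\|^2/\eta$. We call this the growth property.

Let $\Phi_t$ be the minimum of $\mu(w_t)+\langle g_t,\bar\mu\rangle+\Psi(\mu)/\eta_t$, attained at $\nu_t$. We claim that $\nu_t$ also minimizes $\mu(w_{t+1})+\Psi(\mu)/\eta_t$, with the same value.

Since $w_{t+1}\le w_t+\langle g_t,\cdot\rangle$, the value at $\nu_t$ is at most $\Phi_t$. Conversely, push any $\mu$ forward along a measurable choice of the minimizer $v$ in the definition of $w_{t+1}$, and call the result $\mu'$. The Lipschitz property of $\Psi$ gives
$$
\mu(w_{t+1})+\Psi(\mu)/\eta_t\ge\mu'(w_t)+\langle g_t,\bar\mu'\rangle+\Psi(\mu')/\eta_t\ge\Phi_t .
$$
This proves the claim.

Apply the growth property at $\mu_t$ and then at $\nu_{t-1}$, using $\Psi\ge0$ and $\eta_t\le\eta_{t-1}$:
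$$
\Phi_t\ge\Phi_{t-1}+\langle g_t,x_t\rangle-a_t\|\bar\nu_t-x_t\|+\frac{\|\bar\nu_t-x_t\|^2}{\eta_t}+\frac{\|x_t-\bar\nu_{t-1}\|^2}{\eta_{t-1}} .
$$
For $t=1$ this holds with $\Phi_0=0$ and without the last term. Evaluating at the point mass at $u_T$ and unrolling $w_T$ gives
$$
\Phi_T\le\sum_t\langle g_t,u_t\rangle+B(1+P_T)/\eta_T .
$$
Sum over $t$, and use $a_t\rho-\rho^2/(2\eta_t)\le\min\{\eta_ta_t^2,Da_t\}$ for $\rho=\|\bar\nu_t-x_t\|\le D$. By the triangle inequality, the remaining squares total at least $\sum_{t\ge2}\|x_t-x_{t-1}\|^2/(4\eta_1)$. ∎

### 7.8 Proof of Theorems 4 and 1

Choose $k$ with $2^{k-1}\le1+P_T<2^k$, and put $\gamma=2^kB\le16K^2(1+P_T)$.

**Base-regret.** Lemma 5 and (F4) give
$$
\sum_t\langle g_t,x_{t,k}-u_t\rangle\le C\sqrt{\gamma A_T}+CL\gamma-L\sum_t\|x_{t,k}-x_{t-1,k}\|^2 .
$$

**Meta-regret.** By Pinsker's inequality, $2\,\mathrm{KL}(\cdot\|\pi)$ has the growth property in the $\ell_1$ norm. Also $\|\ell_t-m_t\|_\infty\le Da_t$, and the regularizer is at most $2k$ at the $k$-th vertex. The computation of Section 7.7, with cumulative losses in place of $w_t$ and no transport step, gives
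$$
\sum_t\big(\langle p_t,\ell_t\rangle-\ell_{t,k}\big)\le\frac{2k}{\varepsilon_T}+\sum_t\min\{\varepsilon_tD^2a_t^2,2Da_t\}-LD^2\sum_{t\ge2}\|p_t-p_{t-1}\|_1^2 .
$$
By (F4) and $k^2D^2\le C\gamma$, the first two terms total at most $C\sqrt{\gamma A_T}+CL\gamma$.

**Overall regret.** Add the two bounds. The correction in $\ell_{t,k}$ cancels the negative term of the base-regret. For the other negative terms, use
$$
\|x_t-x_{t-1}\|^2\le2\sum_ip_{t,i}\|x_{t,i}-x_{t-1,i}\|^2+2D^2\|p_t-p_{t-1}\|_1^2 .
$$
With $S=\sum_{t\ge2}\|x_t-x_{t-1}\|^2$, convexity of the losses gives
$$
\text{D-Regret}_T\le C\sqrt{\gamma A_T}+CL\gamma-LS/2 .
$$
Smoothness implies $A_T\le\|g_1\|_*^2+2V_T+2L^2S$. Since $CL\sqrt{2\gamma S}\le C^2L\gamma+LS/2$, the first bound follows.

For non-negative losses that are smooth on $\mathbb R^d$, we have $\|g_t\|_*^2\le2Lf_t(x_t)$. Hence $A_T\le8L(F_T+\text{D-Regret}_T)$. Solving the resulting quadratic inequality gives the second bound. Theorem 1 follows by Lemma 1. ∎

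### 7.9 Proof of Theorem 5

Let $o$ be the center of $\mathcal X'$. For every node $b$, the set $\mathcal X'$ contains
$$
\tfrac12(z_b+y_b)+\tfrac12(2o-z_b)=o+y_b/2 .
$$
Let $n$ be the largest odd integer with $mn/(2\delta)\le T$. Play the losses $\xi_t$ from the first $m$ levels of Section 7.2, and repeat this independently $1/(2\delta)$ times. In each repetition, use the constant comparator $o+y_{b_m}/2$. Each change of comparator has length at most $2\delta$, so $P_T\le1$.

Every learner has expected loss zero. The losses of level $h$ are supported in row $h$, where $y_{b_m}$ agrees with $y_{b_h}$. By (7), the expected regret is at least
$$
\frac1{2\delta}\cdot m\cdot\frac\delta{16}\sqrt{\frac n2}\ge c\sqrt{m\delta T}=cq^3\sqrt T .
$$
Some outcome of the losses attains this value. ∎

## 8. Conclusion

Mirror descent is universal for static regret but not for dynamic regret. On the bodies $\mathcal X_q$ it is polynomially suboptimal for every regularizer. For a broad class of regularizers, hedging over step sizes does not close the gap. The gradient-variation and small-loss guarantees nevertheless hold in every geometry that admits the worst-case rate, through an algorithm that keeps a distribution over the domain.

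We have not optimized the exponents, and the largest possible gap is open. It is also open whether Theorem 3 holds without Assumption 2, or for pools of unrelated regularizers.

## Appendix A. Technical Lemmas

**(F1)** (Pinelis, 1994, Theorem 3.5.) Let $S_t$ be a martingale in a Hilbert space, with $S_0=0$ and increments of norm at most $1$. Then $\Pr(\max_{t\le n}\|S_t\|\ge r)\le2e^{-r^2/(2n)}$.

**(F2)** Let $X_i=\sum_t\sigma_t\alpha_{t,i}$ for $i\le n$, with predictable coefficients satisfying $\sum_t\alpha_{t,i}^2\le v$. Then $\mathbb E\max_iX_i\le\sqrt{2v\ln n}$. This follows from $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2v/2}$.

**(F3)** (Khintchine's inequality.) $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$.

**(F4)** If $A_t=\sum_{s\le t}a_s^2$ and $\eta_t\le\sqrt{\gamma/A_{t-1}}$, then
$$
\sum_{t\le T}\min\{\eta_ta_t^2,Da_t\}\le4(\sqrt\gamma+D)\sqrt{A_T}.
$$
Indeed, the rounds with $A_t\le2A_{t-1}$ contribute at most $\sqrt{2\gamma}\sum_ta_t^2/\sqrt{A_t}\le2\sqrt{2\gamma A_T}$. In the other rounds $a_t\le\sqrt{A_t}$ and $A_t$ at least doubles, so they contribute at most $4D\sqrt{A_T}$.
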